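# Higher moments for linear regression via merged volume samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb R^d$ with hidden labels, we want to fit a linear function after looking at only a few of the labels. Dereziński and Warmuth showed that $d$ volume sampled labels bring the expected square loss within a factor $d+1$ of the optimum, for any $n$. We determine how far this guarantee extends beyond the first moment. For every real $q\ge1$, bounding the $q$-th moment of the loss ratio independently of $n$ takes exactly $\lceil q\rceil(d+1)-1$ labels. In particular, the second moment is unbounded with $2d$ labels and bounded with $2d+1$.

At each of these thresholds the best factor is again $d+1$, up to a lower order term. On a simplex example, every learner with a bounded $q$-th moment has a loss ratio that converges to $d+1$ in probability. An efficient algorithm achieves $d+O_q(\sqrt d)$ by drawing $\lceil q\rceil$ volume samples and merging their solutions in pairs, at the price of one label per merge.

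Two features of volume sampling become costly. If the labels must be chosen in advance, the threshold is exactly $(2\lceil q\rceil-1)d$. If the estimate must be unbiased, no number of labels independent of $n$ suffices for any $q>1$.

## 1 Introduction

Fix a matrix $X\in\mathbb R^{d\times n}$ of rank $d$, with columns $x_1,\dots,x_n$, and a hidden label vector $y\in\mathbb R^n$. Write $L(w)=\|X^\top w-y\|^2$, let $w^*$ be its minimizer, and put $L^*=L(w^*)$. Volume sampling draws a set $S$ of $d$ columns with probability proportional to $\det(X_S)^2$. Dereziński and Warmuth [3] proved that the vector $w_S$ fitting these $d$ labels satisfies
$$\mathbb E[w_S]=w^*\qquad\text{and}\qquad \mathbb E[L(w_S)]\le(d+1)L^*.$$
Neither the number $d$ nor the factor $d+1$ can be lowered.

A bound on the mean says little about the reliability of a single run. It only shows that the ratio $L(w_S)/L^*$ exceeds $t$ with probability $O(1/t)$. How many labels does it take to get a faster decay?

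A *learner* for $X$ is a randomized procedure that requests at most $s$ labels, one at a time, and returns any vector $\hat w\in\mathbb R^d$. It is *non-adaptive* if its requests do not depend on $y$. For $q\ge1$, it has *$q$-factor* $\rho$ if
$$\mathbb E[L(\hat w)^q]^{1/q}\le\rho\,L^*\qquad\text{for all }y\in\mathbb R^n.$$
We find the smallest $s$ for which every $X$ has a learner with a $q$-factor bounded independently of $n$:

| Learner | $q=1$ | $q=2$ | any $q>1$ |
|---|---|---|---|
| unrestricted | $d$ | $2d+1$ | $\lceil q\rceil(d+1)-1$ |
| non-adaptive | $d$ | $3d$ | $(2\lceil q\rceil-1)d$ |
| unbiased | $d$ | no $s$ suffices | no $s$ suffices |

The column $q=1$ is the result of [3]. For every integer $k\ge1$, our algorithm uses $k(d+1)-1$ labels and guarantees
$$\mathbb E[L(\hat w)^k]^{1/k}\le\min\big\{18(d+1),\ d+O_k(\sqrt d)\big\}\,L^*.$$
We also show that no learner with this many labels has a worst-case $k$-factor below $d+1$. The theorem of [3] is therefore the first in a sequence of sharp thresholds, with each further moment costing exactly $d+1$ labels.

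## 2 Related Work

Volume sampling of $d$ or more columns was studied by Avron and Boutsidis [1] and applied to regression in [3, 4]. Epperly [6] showed that the factor $d+1$ is optimal for every method that uses $d$ labels. Rhee, Byun and Seo [16] obtained the sharp covariance bound for volume samples of every size. An expected loss of $(1+\epsilon)L^*$ is achievable with $O(d/\epsilon)$ labels [2], and by an unbiased estimator with $O(d\log d+d/\epsilon)$ labels [5]. All these estimators are linear in $y$. By Theorem 10 below, none of them controls a moment of order $q>1$ independently of $n$.

The usual way to improve a tail bound is to repeat an estimator and take a median of the results. See [8], and [11] for regression with few labels. Applied to volume samples, this controls the $k$-th moment with $(2k-1)d$ labels, the best count we know how to obtain from earlier work. We show that this count is exactly optimal for non-adaptive learners, and that adaptivity saves $(k-1)(d-1)$ labels. Our non-adaptive learner uses the directional median idea of Lugosi and Mendelson [9]. For $\ell_1$ regression with failure probability $\delta$, a lower bound of order $d\log(1/\delta)$ appears in [12]. Bounds of this kind do not locate an exact threshold.

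We borrow two further ideas. Our lower bounds reduce regression to searching with lies, a subject surveyed in [13]. Counts of the same form occur there: finding the largest of $m$ items despite $k-1$ false comparisons takes $km-1$ comparisons [15]. Our algorithm always processes the two most distant candidates, as in the density selection method of Mahalanabis and Štefankovič [10]. To our knowledge, the product inequality of Corollary 3, the exact thresholds for $q>1$, and the factor $d+1$ at those thresholds are new.

## 3 Merging estimators

In all upper bounds we change variables so that $XX^\top=I$. This affects neither the losses nor volume sampling. Writing $r(w)=X^\top w-y$ for the residual, we then have
$$\|r(a)-r(b)\|=\|a-b\|,\qquad Xr(w)=w-w^*,\qquad L(w)=L^*+\|w-w^*\|^2.$$

Start with a *pool* of $k$ weight vectors $w_1,\dots,w_k$. A *merge* replaces two members $a,b$ of the pool by a random point $c$ on the segment between them. After $k-1$ merges a single vector $\hat w$ remains. For a given merge, let $H$ be the largest loss in the resulting pool. The following lemma turns a bound on one merge into a bound on the $k$-th moment.

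**Lemma 1.** *Suppose that for every reachable pool the next merge satisfies*
$$\mathbb E[H\,L(c)]\le\kappa\,L(a)L(b).$$
*Then $\mathbb E[L(\hat w)^k]\le\kappa^{k-1}\prod_{l=1}^kL(w_l)$.*

**Proof.** We use induction on the size of the pool, the case $k=1$ being trivial. The output lies in the convex hull of the pool left by the first merge, so $L(\hat w)\le H$. Let $P$ be the product of the losses of the $k-2$ untouched vectors. Then
$$\mathbb E[L(\hat w)^k\mid c]\le H\,\mathbb E[L(\hat w)^{k-1}\mid c]\le H\,\kappa^{k-2}L(c)\,P .$$
Taking the expectation over $c$ completes the induction. ∎

### 3.1 One label per merge

We always merge a pair $a,b$ at the largest distance $D=\|a-b\|$ in the pool. If $D=0$, take $c=a$. Otherwise let $v=X^\top(b-a)$, draw an index $i$ with probability $v_i^2/D^2$, request $y_i$, and set
$$T=\frac{y_i-x_i^\top a}{v_i},\qquad t=\min\{1,\max\{0,T\}\},\qquad c=a+t(b-a).$$
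This is one-dimensional volume sampling on the line through $a$ and $b$, clipped to the segment.

**Lemma 2.** *This merge satisfies $\mathbb E[H\,L(c)]\le18\,L(a)L(b)$. Suppose in addition that, for some $\gamma\le1/2$, the residuals $r,r'$ of any two members of the pool satisfy $|\langle r,r'\rangle|\le\gamma\|r\|\|r'\|$. Then $18$ can be replaced by $1+23\gamma$.*

**Proof.** If $D=0$, all members coincide and $H\,L(c)=L(a)L(b)$. Let $D>0$. The rule is symmetric in $a$ and $b$, so we may assume $A:=L(a)\le B:=L(b)$. From the sampling probabilities,
$$\mathbb E[t^2]\le\mathbb E[T^2]\le A/D^2. \tag{1}$$

The mean $\mu=\mathbb E[T]=-\langle v,r(a)\rangle/D^2$ minimizes the loss along the line. Hence $L(c)=m+D^2(t-\mu)^2$ for some $m\le A$. Since $A\le B$, we have $\mu\le1/2$. So either $t=0$ and $L(c)=A$, or $|t-\mu|\le|T-\mu|$. In both cases $L(c)\le A+D^2(T-\mu)^2$, and (1) gives
$$\mathbb E[L(c)]\le2A. \tag{2}$$
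Every member of the new pool is within distance $D\le\sqrt A+\sqrt B$ of $a$. Therefore $\sqrt H\le\sqrt A+D\le3\sqrt B$. Together with (2), this proves the first claim.

For the second claim, define
$$F=(1+\gamma)\big((1-t^2)A+t^2B\big),$$
and note that $F\ge A$. Since $(1-t)^2\le1-t^2$ on $[0,1]$,
$$L(c)=\|(1-t)r(a)+t\,r(b)\|^2\le(1+\gamma)\big((1-t)^2A+t^2B\big)\le F.$$
Any untouched member $u$ of the pool satisfies
$$(1-\gamma)\big(L(u)+B\big)\le\|u-b\|^2\le D^2\le(1+\gamma)(A+B).$$
Hence $L(u)\le A+\frac{2\gamma}{1-\gamma}(A+B)\le A+8\gamma B$. It follows that $H\le F+8\gamma B$, and by (2),
$$\mathbb E[H\,L(c)]\le\mathbb E[F^2]+16\gamma AB.$$
Finally, convexity of the square, inequality (1), and $D^2\ge(1-\gamma)(A+B)$ give
$$\mathbb E[F^2]\le(1+\gamma)^2\big(A^2+(B^2-A^2)\,\mathbb E[t^2]\big)\le\frac{(1+\gamma)^2}{1-\gamma}AB\le(1+7\gamma)AB .\qquad∎$$

Thus $k-1$ labels suffice to match the *geometric mean* of $k$ losses in the $k$-th moment, up to a constant. The constant tends to one as the residuals become orthogonal.

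**Corollary 3.** *For any fixed $w_1,\dots,w_k$, merging uses at most $k-1$ labels and gives*
$$\mathbb E[L(\hat w)^k]\le18^{k-1}\prod_{l=1}^kL(w_l).$$
*If the residuals $r_l=r(w_l)$ are nonzero, then $18^{k-1}$ can be replaced by $1+3\cdot18^{k-1}\eta$, where*
$$\eta=\Big(\sum_{l\ne l'}\frac{\langle r_l,r_{l'}\rangle^2}{\|r_l\|^2\|r_{l'}\|^2}\Big)^{1/2}.$$

**Proof.** The first claim follows from Lemmas 1 and 2.

For the second, suppose first that $\eta\le1/3$. The Gram matrix of the unit vectors $r_l/\|r_l\|$ is $I+E$, with $\|E\|\le\eta$. At every stage, the members of the pool are convex combinations of disjoint sets of the original vectors. So the residuals of two members are combinations of these unit vectors, with coefficient vectors $\alpha,\beta$ of disjoint support.

Their inner product is $\alpha^\top E\beta$, and their squared norms are at least $(1-\eta)\|\alpha\|^2$ and $(1-\eta)\|\beta\|^2$. Lemma 2 therefore applies throughout with $\gamma=\eta/(1-\eta)\le1/2$, and $1+23\gamma\le1+51\eta$.

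Consequently, for any value of $\eta$, Lemma 1 applies with $\kappa=1+17u$, where $u=\min\{1,3\eta\}$. By convexity, $(1+17u)^{k-1}\le1+18^{k-1}u$ on $[0,1]$. ∎

### 3.2 Moment bounds for volume sampling

We now fill the pool with independent volume sampled solutions. Their residuals are nearly orthogonal on average, because of the following matrix form of the loss bound of [3]. This fact is known (see [4] and [16, Section 2]), and we include a short proof for completeness.

**Lemma 4.** *Let $\tilde P$ be the orthogonal projection onto the span of $y$ and the rows of $X$. A size $d$ volume sample satisfies*
$$\mathbb E[r(w_S)r(w_S)^\top]\preceq L^*\tilde P.$$

**Theorem 5.** *Merging the solutions of $k$ independent size $d$ volume samples uses at most $k(d+1)-1$ labels and gives*
$$\mathbb E[L(\hat w)^k]^{1/k}\le\min\Big\{18,\ 1+\frac{3\cdot18^{k-1}}{\sqrt{d+1}}\Big\}\,(d+1)\,L^*.$$

No general position assumption is needed. Both statements are trivial when $L^*=0$, because then $w_S=w^*$. So assume $L^*>0$.

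**Proof of Lemma 4.** Let $\tilde X$ be $X$ with the row $y^\top$ appended, and let $G=\tilde X\tilde X^\top$. Then $\det G=\det(XX^\top)L^*=L^*$. Fix $z\in\mathbb R^n$ and put $u=\tilde Xz$. When $X_S$ is invertible, a Schur complement gives
$$\det[\tilde X_S,u]=-\det(X_S)\,\langle z,r(w_S)\rangle.$$
The probability of $S$ is $\det(X_S)^2$. Applying the Cauchy–Binet formula to $[\tilde X,u]$, we get
$$\mathbb E\langle z,r(w_S)\rangle^2\le\sum_{|S|=d}\det[\tilde X_S,u]^2=\det(G+uu^\top)-\det G=L^*u^\top G^{-1}u=L^*z^\top\tilde Pz.\qquad∎$$

**Proof of Theorem 5.** Rescale $y$ so that $L^*=1$. By Lemma 4, $\mathbb E\|r_l\|^2\le d+1$. For $l\ne l'$, conditioning on $r_{l'}$ gives
$$\mathbb E\langle r_l,r_{l'}\rangle^2\le\mathbb E\|r_{l'}\|^2\le d+1.$$
Let $\Pi=\prod_l\|r_l\|^2$. By independence, $\mathbb E[\Pi]\le(d+1)^k$ and
$$\mathbb E[\eta^2\Pi]=\sum_{l\ne l'}\mathbb E\Big[\langle r_l,r_{l'}\rangle^2\prod_{h\ne l,l'}\|r_h\|^2\Big]\le k^2(d+1)^{k-1}.$$
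Cauchy–Schwarz then yields $\mathbb E[\eta\Pi]\le k(d+1)^{k-1/2}$. Applying Corollary 3 conditionally on the volume samples,
$$\mathbb E[L(\hat w)^k]\le\min\Big\{18^{k-1},\ 1+\frac{3k\cdot18^{k-1}}{\sqrt{d+1}}\Big\}(d+1)^k.$$
Take $k$-th roots and use $(1+kx)^{1/k}\le1+x$. ∎

## 4 Linear regression with the fewest labels

Let $\rho_q(d,s)$ be the infimum of all $\rho$ such that, for every $n$, every rank $d$ matrix in $\mathbb R^{d\times n}$ has a learner with $s$ labels and $q$-factor $\rho$. Our main result is that Theorem 5 cannot be improved by a single label, nor in the leading term of its factor.

**Theorem 6.** *Let $q\ge1$, $k=\lceil q\rceil$ and $s_k=k(d+1)-1$. Then $\rho_q(d,s)=\infty$ for every $s<s_k$, and*
$$d+1\ \le\ \rho_q(d,s_k)\ \le\ \min\big\{18(d+1),\ d+1+3\cdot18^{k-1}\sqrt{d+1}\big\}.$$

The lower bound $d+1$ comes from repeating the vertices of a simplex. It holds in a strong form: the loss is this large on almost every run.

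**Proposition 7.** *Let the rows of $V\in\mathbb R^{d\times(d+1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and let $X_N$ contain $N$ copies of each column of $V$. Fix $q\ge1$, $k=\lceil q\rceil$ and any $\rho<\infty$. For each $N$, take a learner for $X_N$ with $s_k$ labels and $q$-factor $\rho$. Then, on the labels $y=\mathbf 1$,*
$$L(\hat w)/L^*\longrightarrow d+1\quad\text{in probability as }N\to\infty.$$

For comparison, averaging $k$ volume sampled solutions gives expected loss at most $(1+d/k)L^*$ [3, Theorem 8]. At the threshold, a learner must give up this entire gain to have any $n$-independent bound on its $k$-th moment.

For other budgets we can determine the exact rate of growth in $n$, with or without adaptivity.

**Theorem 8.** *Given $d$ and $s$, define*
$$j=\Big\lfloor\frac{s+1}{d+1}\Big\rfloor\ \text{ for unrestricted learners},\qquad j=\Big\lfloor\frac{s+d}{2d}\Big\rfloor\ \text{ for non-adaptive learners}.$$
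*If $j=0$, no finite factor can be guaranteed. Otherwise, for fixed $d,s,q$ and $n\to\infty$, the best $q$-factor that can be guaranteed for all rank $d$ matrices in $\mathbb R^{d\times n}$ is*
$$\Theta\big(n^{\max\{0,\,1-j/q\}}\big).$$
*More explicitly, if $N=\lfloor n/d\rfloor\ge16j$, there is a matrix on which every learner of the class has*
$$\rho\ \ge\ \frac{N}{16j}\,\big((d+1)(n+1)^j\big)^{-1/q}. \tag{3}$$

So $j$ is the best possible exponent in a tail bound $\Pr[L(\hat w)>tL^*]\le C_{d,s}\,t^{-j}$, since a larger exponent would bound a moment of order above $j$. With $d\le s\le2d$ labels, no method improves on the exponent given by Markov's inequality.

The non-adaptive upper bound comes from the following statement.

**Proposition 9.** *The solutions of $2k-1$ independent size $d$ volume samples can be combined, without further labels, into a vector with*
$$\mathbb E[L(\hat w)^k]^{1/k}\le45\,(1+d/k)\,L^*.$$

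Finally we consider unbiased learners, for which $\mathbb E[\hat w]=w^*$ for all $y$. The same bound applies to *linear* learners. These return $My$, where $M$ is a random matrix that is independent of $y$ and has at most $s$ nonzero columns. Least squares on any non-adaptive sample is linear, with or without weights. This includes the union of volume samples proposed in [3].

**Theorem 10.** *Let $q\ge1$ and $\varepsilon=\frac ds\big(\frac ns\big)^{1-1/q}$. Suppose that $d$ divides $n$ and $d\le s\le n/2$. There is a matrix $X$ on which every unbiased or linear learner with $s$ labels and a finite $q$-factor satisfies*
$$\mathbb E[(L(\hat w)-L^*)^q]^{1/q}\ge\tfrac14\,\varepsilon L^*>0\quad\text{for some }y.$$
*Conversely, there is an absolute constant $C$ such that, if $C\lceil q\rceil d\le s\le n$, every $X$ has an unbiased learner for which the left side is $O_q(\varepsilon)L^*$ for all $y$.*

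For example, when $n\gg d$, an unbiased learner needs $\Theta(d^{2/3}n^{1/3})$ labels to have $2$-factor $2$.

### 4.1 Proofs of the lower bounds

Fixing a learner's random bits, which we call its *coins*, makes it deterministic. We may assume that it never repeats a request.

The idea is as follows. There are only $O(n^j)$ ways to choose $j$ labels to corrupt, while a bounded $q$-th moment makes a gross error occur with probability $O(n^{-q})$. When $q>j$, most coins must therefore handle all of these corruptions at once.

**Lemma 11.** *Consider a learner with $q$-factor $\rho$. Let $\mathcal Y$ be a finite family of pairs $(w,y)$ with $\|X^\top w-y\|^2\le c$, and let $R>0$ satisfy $R^2\ge4c$. Call the coins good if, for every $(w,y)\in\mathcal Y$, the output on $y$ satisfies $\|X^\top(\hat w-w)\|<R$. Then*
$$\Pr[\text{the coins are not good}]\le|\mathcal Y|\,(4c\rho/R^2)^q.$$

**Proof.** For each pair we have $L^*\le c$. If $\|X^\top(\hat w-w)\|\ge R$, then $\sqrt{L(\hat w)}\ge R-\sqrt c\ge R/2$. Apply Markov's inequality to $L(\hat w)^q$ and sum over $\mathcal Y$. ∎

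**Proof of the lower bounds in Theorem 8.** Let $X$ contain $N=\lfloor n/d\rfloor$ copies of each coordinate vector $e_1,\dots,e_d$, padded with zero columns. A copy of $e_h$ has *type* $h$.

Let $\mathcal Y$ consist of the pairs $(w,y)$ in which $w\in\{0,e_1,\dots,e_d\}$ and $y\in\{0,1\}^n$ differs from $X^\top w$ in at most $j$ entries. Then $|\mathcal Y|\le(d+1)(n+1)^j$. We apply Lemma 11 with $c=j$ and $R=\sqrt N/2$, and show that no coins are good.

Fix the coins. We will answer the requests so that, for some $h$, each of the vectors $0$ and $e_h$ disagrees with at most $j$ answers. Requests for zero columns always receive the answer $0$.

*Unrestricted learners.* The definition of $j$ gives $s\le(j+1)d+j-1$. Answer $0$ as long as some type has been requested at most $j$ times, counting the current request. If this remains true until the end, let $h$ be such a type. Then $0$ agrees with all answers, and $e_h$ disagrees with at most $j$.

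Otherwise, consider the first request at which every type has been requested at least $j+1$ times, and let $h$ be its type. From this request on, answer $1$ for type $h$ and $0$ for everything else. The vector $e_h$ disagrees only with the first $j$ answers of type $h$. The first answer $1$ is given at step $(j+1)d$ or later, so $0$ disagrees with at most $s-(j+1)d+1\le j$ answers.

*Non-adaptive learners.* Here $s<(2j+1)d$, and the requests are determined by the coins. Some type $h$ receives at most $2j$ of them. Answer $1$ to the first $j$ of these, or to all of them if there are fewer, and answer $0$ to every other request. Again $0$ and $e_h$ each disagree with at most $j$ answers.

In both cases $\mathcal Y$ contains pairs $(0,y)$ and $(e_h,y')$ whose label vectors match all the answers. The learner returns the same vector on $y$ and $y'$. Since $\|X^\top e_h\|=2R$, this vector cannot meet the requirement for both pairs. So the coins are not good, and Lemma 11 gives
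$$1\le(d+1)(n+1)^j\,(16j\rho/N)^q.$$
This is impossible for $j=0$, and it is (3) for $j\ge1$. For $q\le j$, the claimed order follows from the trivial bound $\rho\ge1$. ∎

**Proof of Proposition 7.** There are now $d+1$ types, one for each column of $V$. For each type $h$, define $u_h\in\mathbb R^d$ by
$$V^\top u_h=\mathbf 1-(d+1)e_h.$$
This vector predicts $-d$ on type $h$ and $1$ on every other type.

Let $\mathcal Y$ consist of the pairs $(u_h,y)$ in which $y$ is obtained from $X_N^\top u_h$ by changing at most $k-1$ entries of type $h$ to $1$. Then $|\mathcal Y|\le(d+1)(N+1)^{k-1}$. Fix $\delta>0$. For large $N$, Lemma 11 applies with $c=(k-1)(d+1)^2$ and $R=\delta\sqrt N$. The coins fail to be good with probability $O(N^{k-1-q})$, which tends to zero because $q>k-1$.

Fix good coins and run the learner on $y=\mathbf 1$. It makes fewer than $k(d+1)$ requests, so some type $h$ receives at most $k-1$ of them. The run is therefore identical to its run on some pair $(u_h,y')\in\mathcal Y$, and so
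$$\|X_N^\top(\hat w-u_h)\|<\delta\sqrt N.$$
On $y=\mathbf 1$ we have $w^*=0$, $L^*=N(d+1)$ and $L(u_h)=N(d+1)^2$. By the triangle inequality,
$$\Big|\sqrt{L(\hat w)/L^*}-\sqrt{d+1}\Big|<\frac{\delta}{\sqrt{d+1}}.$$
Since $\delta$ was arbitrary, the claim follows. ∎

**Proof of Theorem 6.** If $s<s_k$, then $j=\lfloor(s+1)/(d+1)\rfloor\le k-1<q$. The lower bounds in Theorem 8 then give $\rho_q(d,s)=\infty$.

The upper bound at $s_k$ follows from Theorem 5 and Jensen's inequality, since $q\le k$. Finally, for any $\rho>\rho_q(d,s_k)$, every $X_N$ has a learner with $q$-factor $\rho$. Proposition 7 then forces $\rho\ge d+1$. ∎

### 4.2 Proofs of the remaining upper bounds

**Proof of Proposition 9.** For a unit vector $u$, let $m(u)$ be the median of the $2k-1$ numbers $\langle u,w_l\rangle$. Return the minimizer of smallest norm of the convex function
$$\Phi(w)=\max_{\|u\|=1}|\langle u,w\rangle-m(u)|.$$
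Put $R=\Phi(w^*)$ and $\Delta_l=w_l-w^*$. Then
$$\|\hat w-w^*\|\le\Phi(\hat w)+\Phi(w^*)\le2R.$$

For a direction $u$ attaining $R$, there is a set $J$ of $k$ indices with $|\langle u,\Delta_l\rangle|\ge R$. Let $Q$ be the orthogonal projection of $(\mathbb R^d)^{\otimes k}$ onto the symmetric tensors. Since $u^{\otimes k}$ is a symmetric unit tensor,
$$R^{2k}\le\Big\langle u^{\otimes k},\bigotimes_{l\in J}\Delta_l\Big\rangle^2\le\sum_{|J'|=k}\Big\|Q\bigotimes_{l\in J'}\Delta_l\Big\|^2.$$
Lemma 4 and $\Delta_l=Xr(w_l)$ give $\Sigma:=\mathbb E[\Delta_l\Delta_l^\top]\preceq L^*I$. By independence, each summand has expectation $\operatorname{tr}(Q\Sigma^{\otimes k})\le(L^*)^k\operatorname{rank}Q$. Therefore
$$\mathbb E\|\hat w-w^*\|^{2k}\le4^k\binom{2k-1}{k}\binom{d+k-1}{k}(L^*)^k\le\big(16\mathrm e\,(1+d/k)L^*\big)^k.$$
Take $k$-th roots and add $L^*$, using Minkowski's inequality and $1+16\mathrm e<45$. ∎

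**Proof of the upper bounds in Theorem 8.** Use Theorem 5 or Proposition 9 with $k=j$. The definition of $j$ ensures that $s$ labels suffice. This settles the case $q\le j$.

For $q>j$, we use the bound $\mathbb E[(X_SX_S^\top)^{-1}]\preceq(n-d+1)(XX^\top)^{-1}$ for size $d$ volume sampling [3, Theorem 4]. It shows that the event $\operatorname{tr}((X_SX_S^\top)^{-1})\le2nd$ has probability at least $1/2$.

Condition each volume sample on this event, which requires no labels. There are fewer than $2j$ samples, so the $j$-th moment of the loss grows by a factor of at most $4^j$. Every sampled solution now satisfies
$$\|w_S-w^*\|^2=\|X_S^{-\top}(y_S-X_S^\top w^*)\|^2\le2nd\,L^*.$$
Both learners obey $\|\hat w-w^*\|\le2\max_l\|w_l-w^*\|$, so $L(\hat w)\le9nd\,L^*$ on every run. Hence
$$\mathbb E[L(\hat w)^q]\le(9nd\,L^*)^{q-j}\,\mathbb E[L(\hat w)^j]=O(n^{q-j})\,(L^*)^q.\qquad∎$$

### 4.3 Proof of Theorem 10

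For the lower bound, let $X$ contain $N=n/d\ge2$ copies of each coordinate vector. Consider an unbiased learner with a finite $q$-factor. On $y=0$ it returns $0$ almost surely, and some index $i$ is requested with probability $p\le s/n\le1/2$.

Now change $y_i$ to $1$. Then $L^*=1-1/N$ and $\|X^\top w^*\|^2=1/N$. The run is unchanged until $i$ is requested. So the event $\mathcal A$ that $i$ is requested still has probability $p$, and $\hat w=0$ outside it.

Put $\Delta=X^\top(\hat w-w^*)$, so that $\|\Delta\|^2=L(\hat w)-L^*$. Unbiasedness gives $\mathbb E[\Delta\mathbf 1_{\mathcal A}]=(1-p)X^\top w^*$. In particular $p>0$, and by Hölder's inequality,
$$\mathbb E\|\Delta\|^{2q}\ge\frac{(1-p)^{2q}}{N^q\,p^{2q-1}}\ge(\varepsilon/4)^q.$$
Since $0<L^*\le1$, this is the claimed bound.

A linear learner with a finite factor has $MX^\top=I$ almost surely. Shuffle the labels uniformly within each type before running it. The expected shuffled label vector is $X^\top w^*$, so the new learner is unbiased. Shuffling does not change the function $L$, so the lower bound holds for the original learner on one of the shuffled vectors.

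For the upper bound, let $XX^\top=I$ and $k=\lceil q\rceil$. Chen and Price [2] give, for every $X$, a learner with $O(d)$ labels and $\mathbb E[L(\hat w)]\le2L^*$ for all $y$. By Corollary 3, merging $k$ independent runs yields a vector $w_0$ with $\mathbb E[L(w_0)^q]\le(36L^*)^q$. This takes at most $s/2$ labels if $C$ is large enough.

Next draw $m=\lfloor s/2\rfloor$ independent indices with probabilities $p_i=\frac12(\|x_i\|^2/d+1/n)$. Add to $w_0$ the average of the corresponding vectors
$$Z=x_i(y_i-x_i^\top w_0)/p_i.$$
Given $w_0$, we have $\mathbb E[Z]=w^*-w_0$, so the result is unbiased. Since $\|x_i\|^2/p_i\le2d$ and $1/p_i\le2n$, we also have
$$\mathbb E\|Z\|^2\le2d\,L(w_0),\qquad\mathbb E\|Z\|^{2q}\le(2d)^q(2n)^{q-1}L(w_0)^q.$$
Rosenthal's inequality in Hilbert space (see [14]) states that independent centered vectors $\xi_l$ satisfy
$$\mathbb E\Big\|\sum_l\xi_l\Big\|^{2q}\le C_q\Big[\Big(\sum_l\mathbb E\|\xi_l\|^2\Big)^q+\sum_l\mathbb E\|\xi_l\|^{2q}\Big].$$
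Applied to the centered copies of $Z$, it gives
$$\mathbb E\big[\|\hat w-w^*\|^{2q}\mid w_0\big]=O_q\Big(\frac{d^q}{m^q}+\frac{d^qn^{q-1}}{m^{2q-1}}\Big)L(w_0)^q=O_q(\varepsilon^q)\,L(w_0)^q.$$
Averaging over $w_0$ finishes the proof. ∎

## 5 Efficient algorithm for merged volume sampling

The learner of Theorem 5 is shown below. Its first $kd$ labels can be requested in a single batch, and only the last $k-1$ requests depend on earlier answers. It needs no estimate of $L^*$.

> **Merged volume sampling**
>
> **Input:** $X\in\mathbb R^{d\times n}$ and an integer $k\ge1$
>
> 1. Compute a Cholesky factorization $XX^\top=KK^\top$ and replace $X$ by $K^{-1}X$.
> 2. Draw independent size $d$ volume samples $S_1,\dots,S_k$. Put the vectors $X_{S_l}^{-\top}y_{S_l}$ in the pool.
> 3. While the pool has more than one member:
>    - Remove a pair $a,b$ that maximizes $\|a-b\|$.
>    - If $a=b$, put $a$ back and continue.
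>    - Otherwise set $v=X^\top(b-a)$, draw $i$ with probability proportional to $v_i^2$, and request $y_i$.
>    - Clip $(y_i-x_i^\top a)/v_i$ to $t\in[0,1]$ and insert $a+t(b-a)$.
> 4. Return $K^{-\top}w$, where $w$ is the remaining vector.

**Theorem 12.** *Merged volume sampling takes $O(knd^2+k^2d+k^3)$ arithmetic operations.*

**Proof.** Step 1 costs $O(nd^2)$. Each volume sample costs $O(nd^2)$ with the algorithm of [7], and solving its linear system costs $O(d^3)$. The table of pairwise distances takes $O(k^2d)$ operations to build. Each merge takes $O(k^2)$ to find the pair, $O(nd)$ to draw the index, and $O(kd)$ to update the table. ∎

## 6 Conclusions

We found the exact number of labels needed to control each moment of the loss in least squares regression, both with and without adaptivity. Volume samples are enough to reach every one of these thresholds. For $q>1$, however, their solutions cannot be combined by any unbiased or linear rule.

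At the adaptive threshold we determined the optimal factor up to an additive term $O_q(\sqrt d)$. We do not know whether this term is needed. In particular, it is open whether $\rho_2(d,2d+1)=d+1$ exactly.

It is also open how quickly the factor falls beyond the threshold. The proof of Theorem 10 shows that $O(kd)$ labels give a constant $k$-factor. The argument of Proposition 7 already stops working at $k(d+1)$ labels, so for $k\ge2$ a single additional label might reduce the factor substantially.

## References

[1] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4), 2013.

[2] X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

[3] M. Dereziński and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. *NIPS*, 2017. arXiv:1705.06908.

[4] M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 19, 2018.

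[5] M. Dereziński, M. K. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *JMLR*, 23, 2022.

[6] E. N. Epperly. Adaptive randomized pivoting and volume sampling. arXiv:2510.02513, 2025.

[7] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3, 2006.

[8] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 17, 2016.

[9] G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields*, 175, 2019.

[10] S. Mahalanabis and D. Štefankovič. Density estimation in linear time. *COLT*, 2008.

[11] C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022.

[12] A. Parulekar, A. Parulekar, and E. Price. L1 regression with Lewis weights subsampling. *APPROX/RANDOM*, 2021.

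[13] A. Pelc. Searching games with errors: fifty years of coping with liars. *Theoretical Computer Science*, 270, 2002.

[14] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

[15] B. Ravikumar, K. Ganesan, and K. B. Lakshmanan. On selecting the largest element in spite of erroneous information. *STACS*, 1987.

[16] K. Rhee, H. Byun, and J. Seo. Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877, 2026.
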